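# Online Adaptive Controller Selection: A Short Proof of No-Regret via Perturbed Orbits

Claude

*Autonomous unpublished manuscript*

We give a short proof of the main theorem of Lin, Preiss, Anand, Li, Yue, and Wierman on Gradient-based Adaptive Policy Selection (GAPS). The theorem concerns nonlinear time-varying systems whose closed loop contracts at rate $\rho$. It bounds how far the costs and gradients of GAPS are from their ideal counterparts. For convex surrogate costs, it gives time-averaged adaptive regret $O((1-\rho)^{-5/2}T^{-1/2})$. Our proof consists of four applications of one geometric-series estimate, together with the standard gradient descent inequality. The algorithm, assumptions, and exponents are unchanged, and two terms of the original regret bound disappear.

## 1 INTRODUCTION

We consider the task of tuning a controller while it runs on a single trajectory. At time $t$, a learner picks a parameter $\theta_t$, pays a cost $c_t(x_t,\theta_t)$, and moves to the state $x_{t+1}=h_t(x_t,\theta_t)$. Ideally, it would run online gradient descent (OGD) on the surrogate cost $F_t(\theta)$, the cost at time $t$ had $\theta$ been used throughout. Since evaluating $\nabla F_t$ requires replaying the past, the GAPS algorithm of Lin et al. [6] uses a truncated derivative $G_t$ along the trajectory it actually visited. Their main result [6, Theorem 3.1] shows that this substitution preserves the regret rate of OGD.

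The difficult part is bounding $G_t-\nabla F_t(\theta_t)$. The proof in [6] treats the contribution of each past parameter separately. It establishes four Lipschitz and smoothness estimates for the multi-step dynamics (Lemma 3.3) and four for the multi-step costs (Corollary 3.3.1). It then replaces the past parameters by $\theta_t$ one at a time, first for the states and costs and again for every partial derivative (Theorems 3.4 and 3.5). This leads to the following question:

**Can the full guarantee be obtained from one-step estimates and contraction alone?**

**Contributions.** We show that it can. Let $\hat x_t(\theta)$ be the state reached with a constant parameter $\theta$. Our argument rests on the identity

$$h_t(\hat x_t(\theta_t),\theta_t)=\hat x_{t+1}(\theta_t).$$

It says that the ideal states $\hat x_t(\theta_t)$ obey the same recursion as the actual states, except for the error of changing $\theta_t$ to $\theta_{t+1}$. The Jacobians of the ideal states likewise almost obey the recursion that produces $G_t$. Truncation only changes the initial condition of that recursion. Contraction keeps all of these errors from accumulating.

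The resulting proof (Section 3.3) needs no smoothness estimate for multi-step maps and no estimate for individual lags. It uses the distance between two iterates only when they are consecutive. It proves every assertion of [6, Theorem 3.1], including those for nonconvex costs. It also works under the weaker local assumptions of the conference version [7] (Appendix A).

**Related Work.** The algorithm and theorem are due to [6, 7], and we know of no other proof of the full statement. Kumar et al. [5] simplify the regret analysis of online linear control, but they use linear memory and exact surrogate losses.

The sensitivity recursion we use is that of real-time recurrent learning (RTRL) [12]. Lin et al. [8] use it to define a memoryless variant of GAPS, and they control model errors through contraction of the state and sensitivity together. Massé and Ollivier [9] prove local convergence of RTRL. Farr et al. [1, Appendix C] bound by $O(\eta)$ the error caused by its stale parameter Jacobians, where $\eta$ is the learning rate. For a fixed parameter, Schiller and Müller [11] treat truncation as a decaying boundary error.

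Comparing a state with a moving frozen-parameter solution is classical for slowly varying systems and slow adaptation [3, 4, 10]. In online linear control, the tracking identity of Xu [13, Eq. (6)] is the counterpart of our Step 3. Our Lemma 3.2 is the usual passage from local to global error in numerical analysis [2], and the OGD inequality is Zinkevich's [14]. Our contribution is to apply the moving comparison to both the state and the truncated sensitivity, and to show that it recovers the whole theorem with no loss in $1-\rho$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $B_n(0,R)$ for the closed ball of radius $R$ in $\mathbb R^n$. The Jacobian of $\phi(x,\theta)$ is $\partial\phi=[\partial_x\phi\ \ \partial_\theta\phi]$, and gradients are identified with their transposes. A map is *$M$-regular* on a set if it is differentiable there and both it and its Jacobian are $M$-Lipschitz there.

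## 2 PRELIMINARIES

The system has states in $\mathcal X\subseteq\mathbb R^n$, dynamics $x_{t+1}=g_t(x_t,u_t)$, and stage costs $f_t(x_t,u_t)$ for $0\le t<T$. These functions and the initial state $x_0$ are fixed in advance.

### 2.1 Policy Class and Regret

The control is $u_t=\pi_t(x_t,\theta_t)\in\mathbb R^m$, where $\theta_t$ lies in a compact convex set $\Theta\subset\mathbb R^d$. The map $\pi_t$ is the controller $\mathrm{ALG}(\cdot,\varphi_t,\cdot)$ of [6], with the oblivious context $\varphi_t$ absorbed into the index. For $z=(x,\theta)$, the closed-loop dynamics and cost are

$$h_t(z):=g_t(x,\pi_t(x,\theta)),\qquad c_t(z):=f_t(x,\pi_t(x,\theta)).\tag{1}$$

Every parameter sequence in $\Theta$ generates a *trajectory* $z_t=(x_t,\theta_t)$ through $x_{t+1}=h_t(z_t)$. Let $Z_t$ be the set of all possible values of $z_t$. We write $f_{t|0}(\theta_0,\dots,\theta_t)$ for $c_t(z_t)$ as a function of the parameters.

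A constant parameter $\theta$ generates the trajectory $\hat z_t(\theta)=(\hat x_t(\theta),\theta)$. The *surrogate cost* is $F_t(\theta):=c_t(\hat z_t(\theta))$, and the time-averaged *adaptive regret* is

$$R^A(T):=\frac1T\max_{0\le t_1\le t_2<T}\ \max_{\theta\in\Theta}\ \sum_{t=t_1}^{t_2}\big(c_t(z_t)-F_t(\theta)\big).\tag{2}$$

### 2.2 Contractive Perturbation

Fix $C\ge1$ and $\rho\in(0,1)$.

**Definition 2.1 (Strong Contractive Perturbation).** A sequence of self-maps $\psi_s$ of a subset of a normed space is *contractive* if $\psi_{t-1}\circ\dots\circ\psi_s$ is $C\rho^{t-s}$-Lipschitz for all $s<t$. The policy class satisfies *strong contractive perturbation* if, for every parameter sequence in $\Theta$, the *state maps* $h_s(\cdot,\theta_s)$ are contractive on $\mathcal X$.

This is the strong property in [6, Definition 2.2], with $C=C_0$. As in [6, Lemma 3.3], the assumed Lipschitz constants are understood to bound the corresponding Jacobians. This is automatic when $\mathcal X$ is open and derivatives in $\theta$ are taken within the affine hull of $\Theta$.

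## 3 CONTROLLER LEARNING VIA PERTURBED ORBITS

Section 3.1 expresses the actual and ideal gradients through one recursion. Section 3.2 states the theorem, and Section 3.3 gives its complete proof.

### 3.1 GAPS and Its Sensitivity Recursion

Given $\theta_0\in\Theta$, a learning rate $\eta>0$, and a buffer length $B\ge1$, GAPS performs the update

$$\theta_{t+1}=\Pi_\Theta(\theta_t-\eta G_t),\qquad G_t=\sum_{r=\max\{0,\,t-B+1\}}^{t}\frac{\partial f_{t|0}}{\partial\theta_r}(\theta_0,\dots,\theta_t),\tag{3}$$

where $\Pi_\Theta$ is the Euclidean projection.

For $\phi\in\{h_t,c_t\}$ and $Y\in\mathbb R^{n\times d}$, put

$$\dot\phi(z;Y):=\partial_x\phi(z)\,Y+\partial_\theta\phi(z).$$

Along any trajectory, we call $\dot h_s(z_s;\cdot)$ the *sensitivity maps*. The *sensitivity started at time $a$* is

$$Y_a=0,\qquad Y_{s+1}=\dot h_s(z_s;Y_s)\quad(s\ge a).\tag{4}$$

By the chain rule, $Y_s=\sum_{r=a}^{s-1}\partial x_s/\partial\theta_r$. For a constant parameter $\theta$ and $a=0$, this is the Jacobian of $\hat x_s$ at $\theta$, which we denote by $\hat Y_s(\theta)$. One more use of the chain rule gives

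$$G_t=\dot c_t(z_t;Y_t),\qquad \nabla F_t(\theta)=\dot c_t\big(\hat z_t(\theta);\hat Y_t(\theta)\big),\tag{5}$$

where $Y_t$ is started at $a=\max\{0,t-B+1\}$ along the trajectory of GAPS.

### 3.2 Assumptions and Main Result

We use the assumptions of [6], with one constant $M\ge1$ in place of their separate Lipschitz and smoothness constants.

**Assumption 3.1.** Every parameter sequence keeps $(x_t,u_t)$ in $B_n(0,R_x)\times B_m(0,R_u)$. The maps $g_t$ and $f_t$ are $M$-regular on this set, and $\pi_t$ is $M$-regular on $B_n(0,R_x)\times\Theta$.

**Assumption 3.2.** Each $F_t$ is convex, and $\Theta$ has diameter at most $D$.

Set $L:=5M^3$. Assumption 3.1 implies that

$$h_t\text{ and }c_t\text{ are }L\text{-regular on }Z_t,\text{ with Jacobians of norm at most }L.\tag{6}$$

Indeed, the inner map $z\mapsto(x,\pi_t(z))$ in (1) sends $Z_t$ into the product of balls, is $2M$-Lipschitz, and has an $M$-Lipschitz Jacobian. Each composition therefore has Lipschitz constant and Jacobian norm at most $2M^2$. Its Jacobian has Lipschitz constant at most $M(2M)^2+M^2\le L$.

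We state the bounds in terms of

$$H:=\frac{C}{1-\rho},\qquad K:=1+LH\le\frac{2CL}{1-\rho}.$$

**Theorem 3.1 (Lin et al. [6], in explicit form).** *Under strong contractive perturbation and Assumption 3.1, GAPS satisfies $\|G_t\|\le LK$ and*

$$|f_t(x_t,u_t)-F_t(\theta_t)|\le LK^3\eta,\qquad \|G_t-\nabla F_t(\theta_t)\|\le 2LK^5\eta+CLK\rho^{B-1}\tag{7}$$

*at every time $t$. Under Assumption 3.2 as well,*

$$R^A(T)\le\frac{D^2}{2\eta T}+2(1+D)LK^5\eta+CDLK\rho^{B-1}.\tag{8}$$

In the notation of [6], the two bounds in (7) are $O((1-\rho)^{-3}\eta)$ and $O((1-\rho)^{-5}\eta+(1-\rho)^{-1}\rho^B)$. Inequality (8) reads

$$R^A(T)=O\big((\eta T)^{-1}+(1-\rho)^{-5}\eta+(1-\rho)^{-1}\rho^B\big).$$

This is the regret bound of [6] without its terms $(1-\rho)^{-10}\eta^3$ and $(1-\rho)^{-2}\rho^{2B}\eta$. Choose $\eta=(1-\rho)^{5/2}T^{-1/2}$ and $B\ge\frac12\log T/\log(1/\rho)$, so that $\rho^B\le T^{-1/2}$. Then, for every $T\ge1$,

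$$R^A(T)=O\big((1-\rho)^{-5/2}T^{-1/2}\big).$$

**Remark 3.1 (The truncation term).** Writing $\rho^{B-1}$ as $O(\rho^B)$ absorbs a factor $1/\rho$. The same factor is absorbed in [6], through the constant $C_{L,f,\theta}$ of its Theorem H.1. It cannot be removed. For $x_{t+1}=u_t=\theta_t$ and $f_t(x,u)=x$, contraction holds with $C=1$ and any $\rho$. Yet $B=1$ gives $G_t=0$ and $\nabla F_t=1$ for all $t\ge1$.

### 3.3 Proof of Theorem 3.1

We first deduce the regret bound from the first part of the theorem.

**From approximation to regret.** Fix $\theta\in\Theta$. Convexity of $F_t$ gives

$$F_t(\theta_t)-F_t(\theta)\le\langle G_t,\theta_t-\theta\rangle+D\|G_t-\nabla F_t(\theta_t)\|.$$

Squaring the projection inequality $\|\theta_{t+1}-\theta\|\le\|\theta_t-\eta G_t-\theta\|$ gives

$$\langle G_t,\theta_t-\theta\rangle\le\frac{\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2}{2\eta}+\frac{L^2K^2\eta}{2}.$$

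Combine these with (7) and sum over any interval. The telescoping terms contribute at most $D^2/(2\eta)$, and each remaining term occurs at most $T$ times. Since $1\le L\le K$, we have $\frac12L^2K^2+LK^3\le2LK^5$, and (8) follows.

The first part of the theorem requires one lemma. Given maps $\psi_s$, call $(v_s)$ an *orbit* if $v_{s+1}=\psi_s(v_s)$. Say that a sequence $(w_s)$ has *defect at most $\delta$* if $\|w_{s+1}-\psi_s(w_s)\|\le\delta$ at each step.

**Lemma 3.2 (Perturbed Orbits).** *Let $\psi_a,\dots,\psi_{t-1}$ be contractive. If $(v_s)$ is an orbit and $(w_s)$ has defect at most $\delta$, then*

$$\|w_t-v_t\|\le C\rho^{t-a}\|w_a-v_a\|+H\delta.$$

*Proof.* Let $\Psi_s=\psi_{t-1}\circ\dots\circ\psi_s$, with $\Psi_t$ the identity. Telescoping gives

$$w_t-v_t=\Psi_a(w_a)-\Psi_a(v_a)+\sum_{s=a}^{t-1}\Big(\Psi_{s+1}(w_{s+1})-\Psi_{s+1}(\psi_s(w_s))\Big).$$

The first difference has norm at most $C\rho^{t-a}\|w_a-v_a\|$. The summand with index $s$ has norm at most $C\rho^{t-1-s}\delta$. ∎

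The lemma applies to the state maps by assumption. It also applies to the sensitivity maps along any trajectory. Their composition from time $s$ to time $t$ is affine, with linear part

$$Y\mapsto\partial_xh_{t-1}(z_{t-1})\cdots\partial_xh_s(z_s)\,Y.$$

The matrix product is the Jacobian at $x_s$ of the corresponding composition of state maps, so its norm is at most $C\rho^{t-s}$.

We now apply the lemma four times, using $LH=K-1$ in each step.

**Step 1: Sensitivities are bounded.** Along any trajectory, the zero sequence has defect at most $L$ for the sensitivity maps, because $\dot h_s(z_s;0)=\partial_\theta h_s(z_s)$. Hence every sensitivity (4) satisfies $\|Y_s\|\le LH=K-1$.

For $\phi\in\{h_s,c_s\}$, points $z,z'\in Z_s$, and matrices $Y,Y'$ with $\|Y\|\le K-1$, property (6) gives

$$\|\dot\phi(z;Y)\|\le LK,\qquad \|\dot\phi(z;Y)-\dot\phi(z';Y')\|\le LK\|z-z'\|+L\|Y-Y'\|.\tag{9}$$

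In particular $\|G_s\|\le LK$, so the iterates of GAPS satisfy

$$\|\theta_{s+1}-\theta_s\|\le LK\eta.\tag{10}$$

Also, $\hat z_s(\cdot)$ is $K$-Lipschitz on the convex set $\Theta$, since its Jacobian has blocks $\hat Y_s$ and $I$.

**Step 2: Ideal sensitivities are Lipschitz.** Fix $\theta,\theta'\in\Theta$. The maps $\dot h_s(\hat z_s(\theta);\cdot)$ have the orbit $v_s=\hat Y_s(\theta)$. By (9), the defect of $w_s=\hat Y_s(\theta')$ is

$$\|\dot h_s(\hat z_s(\theta');w_s)-\dot h_s(\hat z_s(\theta);w_s)\|\le LK^2\|\theta-\theta'\|.$$

Both sequences start at zero, so

$$\|\hat Y_s(\theta)-\hat Y_s(\theta')\|\le K^3\|\theta-\theta'\|.\tag{11}$$

**Step 3: The state tracks its ideal value.** From now on, $z_s=(x_s,\theta_s)$ is the trajectory of GAPS. The maps $h_s(\cdot,\theta_s)$ have the orbit $v_s=x_s$. Take $w_s=\hat x_s(\theta_s)$. Since $h_s(w_s,\theta_s)=\hat x_{s+1}(\theta_s)$, Step 1 bounds its defect by

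$$\|\hat x_{s+1}(\theta_{s+1})-\hat x_{s+1}(\theta_s)\|\le K\cdot LK\eta.$$

Both sequences start at $x_0$, so

$$\|z_s-\hat z_s(\theta_s)\|=\|x_s-\hat x_s(\theta_s)\|\le K^3\eta.\tag{12}$$

As $c_t$ is $L$-Lipschitz on $Z_t$, this proves the cost bound in (7).

**Step 4: The sensitivity tracks its ideal value.** Fix $t$ and let $a=\max\{0,t-B+1\}$. The maps $\dot h_s(z_s;\cdot)$ have the orbit $v_s=Y_s$ started at $a$. Take $w_s=\hat Y_s(\theta_s)$. Since $\dot h_s(\hat z_s(\theta_s);w_s)=\hat Y_{s+1}(\theta_s)$, inequalities (9)–(12) bound its defect by

$$
\begin{aligned}
&\|\hat Y_{s+1}(\theta_{s+1})-\hat Y_{s+1}(\theta_s)\|+\|\dot h_s(\hat z_s(\theta_s);w_s)-\dot h_s(z_s;w_s)\|\\
&\qquad\le K^3\cdot LK\eta+LK\cdot K^3\eta=2LK^4\eta.
\end{aligned}
$$

If $a=0$, then $w_a=v_a=0$. Otherwise $t-a=B-1$ and $\|w_a-v_a\|=\|\hat Y_a(\theta_a)\|\le K$. In either case,

$$\|Y_t-\hat Y_t(\theta_t)\|\le CK\rho^{B-1}+2(K-1)K^4\eta.$$

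Finally, (5), (9), and (12) give

$$\|G_t-\nabla F_t(\theta_t)\|\le LK^4\eta+L\|Y_t-\hat Y_t(\theta_t)\|\le2LK^5\eta+CLK\rho^{B-1}.$$

This is the gradient bound in (7), and Theorem 3.1 is proved. ∎

## 4 CONCLUSION AND FUTURE DIRECTIONS

The guarantee for GAPS follows from viewing the ideal state and sensitivity, evaluated at the current parameter, as perturbed orbits of the recursions that GAPS runs. Parameter drift supplies the defect in Lemma 3.2, and truncation supplies the initial error.

We have not addressed whether the factor $(1-\rho)^{-5/2}$ is necessary for regret. Convexity plays no role in Steps 1–4 beyond that of $\Theta$, so an improvement might come from using convexity of the surrogate costs to control the accumulated gradient error.

## REFERENCES

[1] Noah Farr, Aryaman Reddi, Carlo D'Eramo, and Jan Peters. 2026. Streaming reinforcement learning under partial observability with real-time recurrent learning. arXiv:2605.24709.

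[2] Ernst Hairer, Syvert P. Nørsett, and Gerhard Wanner. 1993. *Solving Ordinary Differential Equations I: Nonstiff Problems* (2nd ed.). Springer.

[3] M. Kelemen. 1986. A stability property. *IEEE Transactions on Automatic Control* 31.

[4] Hassan K. Khalil and Petar V. Kokotović. 1991. On stability properties of nonlinear systems with slowly varying inputs. *IEEE Transactions on Automatic Control* 36.

[5] Raunak Kumar, Sarah Dean, and Robert Kleinberg. 2023. Online convex optimization with unbounded memory. *Advances in Neural Information Processing Systems* 36.

[6] Yiheng Lin, James Preiss, Emile Anand, Yingying Li, Yisong Yue, and Adam Wierman. 2022. Online adaptive controller selection in time-varying systems: No-regret via contractive perturbations. Early version of arXiv:2210.12320.

[7] Yiheng Lin, James A. Preiss, Emile Anand, Yingying Li, Yisong Yue, and Adam Wierman. 2023. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. *Advances in Neural Information Processing Systems* 36.

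[8] Yiheng Lin, James A. Preiss, Fengze Xie, Emile Anand, Soon-Jo Chung, Yisong Yue, and Adam Wierman. 2024. Online policy optimization in unknown nonlinear systems. arXiv:2404.13009.

[9] Pierre-Yves Massé and Yann Ollivier. 2020. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645.

[10] B. D. Riedle and Petar V. Kokotović. 1986. Integral manifolds of slow adaptation. *IEEE Transactions on Automatic Control* 31.

[11] Julian D. Schiller and Matthias A. Müller. 2026. Truncated backpropagation through time induces a two-sided gradient turnpike property. arXiv:2611.07415.

[12] Ronald J. Williams and David Zipser. 1989. A learning algorithm for continually running fully recurrent neural networks. *Neural Computation* 1, 2, 270–280.

[13] Yunzong Xu. 2026. Online control via counterfactual tracking. arXiv:2607.13029.

[14] Martin Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 928–936.

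## A EXTENSION TO LOCAL CONTRACTION

This appendix is not needed for Theorem 3.1. It shows that the same proof gives Theorems 3.2 and 3.3 of [7].

Let $\mathcal X=\mathbb R^n$, and let $\Theta$ be closed and convex. Call a parameter sequence *slow* if its consecutive entries are at most $\varepsilon$ apart. Replace strong contractive perturbation and Assumption 3.1 by the following conditions, which hold under the assumptions of [7].

1. For slow sequences, the Lipschitz bounds of Definition 2.1 hold for initial states in $B_n(0,R_C)$.
2. For slow sequences, the states reached from the initial state $0$ have norm at most $R_S$. Moreover, $R:=R_S+C\|x_0\|<R_C$.
3. Each $\pi_t$ is $M$-regular on $B_n(0,R)\times\Theta$, where it takes values in a set $\mathcal U$. The maps $g_t$ and $f_t$ are $M$-regular on $B_n(0,R)\times\mathcal U$. All three have Jacobians of norm at most $M$ on these sets.

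**Corollary A.1.** *Under these conditions, the conclusions of Theorem 3.1 hold whenever $\eta\le\varepsilon/(LK)$. In particular, they hold whenever $\eta\le(1-\rho)\varepsilon/(2CL^2)$.*

*Proof.* Property (6) holds with $Z_t$ replaced by $B_n(0,R)\times\Theta$. For a slow sequence, comparing the trajectories from $x_0$ and from $0$ gives $\|x_t\|\le R<R_C$. We may therefore differentiate the contraction inequality along this trajectory, so its sensitivity maps are contractive. Thus Step 1 applies to every slow sequence, and Step 2 applies because constant sequences are slow.

If the iterates $\theta_0,\dots,\theta_t$ of GAPS are slow, Step 1 gives $\|\theta_{t+1}-\theta_t\|\le LK\eta\le\varepsilon$. By induction, the whole sequence is slow.

In Step 3, the proof of Lemma 3.2 uses the Lipschitz bounds only at the points $x_0$, $\hat x_{s+1}(\theta_s)$, and $\hat x_{s+1}(\theta_{s+1})$. All of these lie in $B_n(0,R)$. Step 4 and the regret argument are unchanged. ∎
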